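# Weak Truth Co-occurrence Forces Linear Truth Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models separate true from false statements along linear directions. Ravfogel et al. (2025) traced this to the co-occurrence of true statements and exhibited one toy mechanism that produces such a direction. We prove that, under weak co-occurrence, a linear encoding is *necessary* for near-optimal next-token loss. The result covers networks of any depth and width, with arbitrary MLPs and arbitrary training, provided attention across statements is a slightly noisy average. Suppose the best linear truth probe on what a statement writes to attention has coefficient of determination $R^2$, and the corpus has clustering ratio $1+\gamma$. Then, up to a vanishing error, the network collects at most a fraction $(1+\gamma)R^2/(1+\gamma R^2)$ of the loss reduction available from context. With one global attention layer this bound is an equality for every statement encoder, with a ridge probe. In that case the noise needed on an average of $k$ statements is of order $\sqrt{\log k}/k$. This order is sharp: below it, a network can be asymptotically optimal while $R^2\to0$.

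## 1 Introduction

A linear probe on the hidden states of a language model (LM) can often tell true statements from false ones, and the same probe works on unrelated subjects (Burns et al., 2022; Azaria and Mitchell, 2023; Marks and Tegmark, 2024; Bürger et al., 2024). Ravfogel et al. (2025) proposed an explanation, the *Truth Co-occurrence Hypothesis* (TCH). Falsehoods cluster within documents, so judging the earlier statements helps predict the next one. They showed how a one-layer transformer can make this judgment through the norm of its residual stream, which layer normalization turns into a linear feature.

This explains why an LM should *compute* truth. It leaves open why the result should be *linear*, and why different domains should *share* a direction. A deep network could store truth in a nonlinear code, or in a separate code for each domain, and decode it later with an MLP. Indeed, Ravfogel et al. found no evidence that normalization is responsible for the linear signal in Pythia-6.9B. An explanation should therefore not rest on a particular circuit.

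We give such an explanation, starting from a difference between their corpus measurement and their synthetic data. In the synthetic data, truth values within a document are perfectly correlated. In the corpus, the correlation is about $0.02$. When it is this weak, one statement says little about the reliability of a document, and a good predictor must pool many. Attention pools by averaging. We prove that *a slightly noisy average preserves only linearly encoded evidence*, whatever nonlinear computation comes before or after it.

The results are as follows.

- **Necessity at any depth.** The next-token loss gives a lower bound on the quality of a linear truth probe shared by all domains (Theorem 1).
- **An exact law.** With one global attention layer, the quality of one fixed linear probe asymptotically determines the best achievable loss (Theorem 3).
- **A sharp noise threshold.** The noise assumption cannot be weakened by more than a constant factor (Theorem 4).

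The main tool is a dimension-free linearization theorem for networks that read their own running averages adaptively (Theorem 2).

## 2 Related work

The TCH and its loss incentive are due to Ravfogel et al. (2025), who build on the persona account of Joshi et al. (2024). Their theorems concern one relation, one-hot embeddings and a specific value matrix, and show that this circuit is sufficient for linear separation. Ying et al. (2026) and Poulis et al. (2026) study empirically how far truth directions generalize.

Several theories address linear representations in general. Saunshi et al. (2021) and Jiang et al. (2024) use the log-linear form of the output layer. Yang et al. (2026) solve the learning dynamics of concept directions in linear networks and extend the analysis to wide nonlinear ones. Saurez et al. (2026) also argue for architectural necessity, but for features that are assumed to be decoded through a linear map. Letey et al. (2026) show that a reduced linear-attention model extracts only the linear part of a nonlinear teacher. Our decoder is an arbitrary function, and linear decodability in the hidden layers is the conclusion. We know of no earlier result of this form.

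The proofs use several classical ideas. A function of a sum depends weakly on each summand (Efron and Stein, 1981; Dembo et al., 2001), and Hahn (2020) bounded the influence of one token under soft attention. Johnson and Barron (2004) pass from approximate additivity to approximate linearity in the central limit theorem for Fisher information. Their rates, like those of Courtade et al. (2017), need independent summands and a Poincaré inequality. Our summands may be discrete, infinite-dimensional and adaptive. Lemma 1(ii) is a weighted van Trees inequality (Gill and Levit, 1995). Theorem 4 combines the fact that exact sums can encode whole sets (Zaheer et al., 2017) with Gaussian smoothing of lattices (Micciancio and Regev, 2007).

## 3 Weak Truth Co-occurrence

In the MAVEN-FACT corpus, Ravfogel et al. report a false rate of $0.0209$, a probability of $0.0009$ that two mentions in one article are both false, and a clustering ratio of $1.23$. This corresponds to a correlation of about $0.02$ in articles of about $24$ mentions. The correlation is thus comparable to the reciprocal of the document length. We take this as our main scaling.

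### 3.1 Data Generating Process

**Data format.** A statement $s=(x,y)$ consists of a prompt $x$, such as a subject with a relation, and an attribute token $y$. It has a truth value $T(s)\in\{0,1\}$. Let $P_1$ and $P_0$ be finitely supported distributions on true and false statements with the same marginal on prompts. They are otherwise arbitrary and may depend on the context length $k$. In particular, they may involve any number of relations and any pattern of plausible errors. Write $P_\theta=\theta P_1+(1-\theta)P_0$.

A document is generated by
$$
\theta\sim\mathrm{Beta}\big(\nu\rho,\nu(1-\rho)\big),\qquad s_1,\dots,s_{k+1}\mid\theta\ \overset{\text{i.i.d.}}{\sim}\ P_\theta .
$$
Put $T_i=T(s_i)$, $K=\sum_{i\le k}T_i$ and $s_{k+1}=(x',y')$. The overall true rate is $\rho\in(0,1)$, and two truth values have correlation $1/(\nu+1)$.

Unless stated otherwise, $\nu=k/\gamma$ for a fixed $\gamma>0$. The clustering ratio $\operatorname{Var}(K)/(k\rho(1-\rho))$ then tends to $1+\gamma$. We assume $k\ge55$, and $C$ denotes constants that depend only on $\rho$ and $\gamma$.

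**The loss incentive.** Let $\mathcal L$ be a model's cross-entropy on $y'$. A model that has memorized the data distribution but ignores context achieves $\mathcal L_0=H(y'\mid x')$. The Bayes predictor achieves $\mathcal L_*=H(y'\mid x',s_{1:k})$. Define the model's *gain* as
$$
\mathcal G=\frac{\mathcal L_0-\mathcal L}{\mathcal L_0-\mathcal L_*}\le1 .
$$
The denominator is of order $1/k$ (Appendix A).

## 4 Analysis of Averaging Networks

**Setup.** An *averaging network* keeps a memory $S_i=h_1+\dots+h_i$ in a separable real Hilbert space $\mathcal H$. On statement $i$ it makes $M$ successive *reads*
$$
Y_i^m=A_i^mS_{i-1}+\eta Z_i^m,\qquad m=1,\dots,M .
$$
The $Z_i^m$ are independent standard Gaussian vectors in $\mathbb R^d$. The linear map $A_i^m:\mathcal H\to\mathbb R^d$ is any function of $(i,s_i,Y_i^1,\dots,Y_i^{m-1})$ with $\|A_i^m\|_{\rm op}\le a_{i-1}$. The bounds $a_j$ are deterministic, with $a_0=0$ and $a_k>0$.

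The network then *writes* a vector $h_i$ with $\|h_i\|\le1$. This is any function of $(i,s_i,Y_i^1,\dots,Y_i^M)$.

On statement $k+1$, the reads use $x'$ in place of $s_{k+1}$. An arbitrary decoder predicts $y'$ from $O=(x',Y_{k+1}^1,\dots,Y_{k+1}^M)$. All functions are only required to be measurable.

This describes a causal transformer with one read per layer, head and token. Its MLPs, normalizations and attention *within* a statement are unrestricted. Across statements, it covers three kinds of attention.

- **Uniform attention**, as in Ravfogel et al. Here $h_i$ is the rescaled concatenation of the statement's normalized residual streams over tokens and layers.
- **Linear attention** with bounded queries, keys and values. Here $h_i$ collects the outer products of keys and values.
- **Softmax attention** with bounded queries, keys and values. Choose a feature map with $\langle\phi(q),\phi(q')\rangle=e^{\langle q,q'\rangle}$. Then $h_i$ collects the vectors $\phi(\text{key})\otimes(\text{value},1)$. A read returns the averaged numerator and denominator of the softmax, each with noise.

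In all three cases $a_j=\kappa/j$, where $\kappa$ depends on the size of the network and its norm bounds.

The key parameter is
$$
\delta_i^2=\frac{M}{\eta^2}\sum_{j=i}^k a_j^2 .
$$
The number $\delta_i$ bounds the direct contribution of the single write $h_i$ to all later reads, in units of the noise. If $a_j=\kappa/j$, then $\delta_i^2\le2M\kappa^2/(\eta^2i)$.

**Probes.** Let $h_i$ be the write produced from memory $S$ by a fresh statement $s\sim P_\theta$. For $\lambda\ge0$, set
$$
\mathrm{err}_{i,\theta}(S)=\inf_{b\in\mathbb R,\ w\in\mathcal H}\Big\{\mathbb E\big(T(s)-b-\langle w,h_i\rangle\big)^2+\lambda\|w\|^2\Big\},
$$
$$
R_\lambda^2=1-\frac1{k\rho(1-\rho)}\sum_{i=1}^k\mathbb E\,\mathrm{err}_{i,\rho}(S_{i-1})\ \in[0,1].
$$
The probe may depend on the preceding context. It is chosen before the statement is drawn, so one direction must serve all subjects and relations. Thresholding the probe at $1/2$ gives average classification error at most $1-R_\lambda^2$. A positive $\lambda$ also controls the norm of the probe.

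**Low loss forces a linear encoding.** Let
$$
\Psi_\gamma(r)=\frac{(1+\gamma)r}{1+\gamma r}.
$$

**Theorem 1 (Necessity of a linear truth direction).** *Consider any averaging network and any $i_0\in\{1,\dots,k\}$ such that $\delta:=\delta_{i_0}$ satisfies $\delta^2\le1/(8\log k)$. For $\lambda\ge0$, put*
$$
\varepsilon=\delta+\lambda k\delta^2+\frac{i_0-1}{k}+\frac1{\sqrt k}.
$$
*Then*
$$
\mathcal G\le\Psi_\gamma(R_\lambda^2)+C\varepsilon .
$$
*In particular, $1-R_\lambda^2\le(1+\gamma)(1-\mathcal G+C\varepsilon)$.*

The proof is in Appendix B.2. The bound does not involve the dimension, the number of facts or the training algorithm. If $M$ and $\kappa$ are fixed and $\eta\gg\sqrt{(\log k)/k}$, we can take $i_0=o(k)$ and $\lambda=0$, and then $\varepsilon\to0$. Collecting nearly all of the gain requires a nearly perfect linear probe. Collecting any fixed fraction requires a probe better than chance.

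The conclusion also holds for a fixed correlation, when the loss is measured on the same scale $1/k$.

**Corollary 1 (Fixed correlation).** *Fix $\rho$ and $\nu>0$, and let $k\to\infty$. If $\delta^2\le1/(8\log k)$, $\varepsilon\to0$ and $\mathcal L-\mathcal L_*=o(1/k)$, then $R_\lambda^2\to1$.*

**The linearization mechanism.** Theorem 1 follows from a general fact about these networks. Fix $\theta$, and let $\mathbb E_i$ denote conditional expectation given the first $i$ statements and their noise.

**Theorem 2 (Linearization).** *Assume $\delta=\delta_{i_0}$ satisfies $\delta^2\le1/(8\log k)$. For every bounded function $G$ of $O$ and every $i_0\le i\le k$,*
$$
\mathbb E_iG-\mathbb E_{i-1}G=b_i+\langle w_i,h_i\rangle+e_i ,
$$
*where $b_i$ and $w_i$ are functions of $S_{i-1}$, and*
$$
\sum_{i=i_0}^k\mathbb Ee_i^2\le(200\,\delta)^2\,\mathbb EG^2,\qquad \mathbb E\|w_i\|^2\le2\delta^2\,\mathbb EG^2 .
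$$

The proof is in Appendix B.1. Each statement affects the expected output almost linearly through its write, and $w_i$ is the gradient of that expectation with respect to the memory, averaged over the statement.

The point is that the *total* error has no factor $k$. Applying Taylor's theorem separately at each position gives $k\delta^4$ in place of $\delta^2$, which needs polynomially more noise. We instead prove a variance inequality for all derivatives at once, and recover the first derivative from finite differences by the Euler–Maclaurin formula.

**One global layer.** Suppose an arbitrary encoder maps each statement to $h(s)\in\mathbb R^d$ with $\|h(s)\|\le1$, and the decoder sees $x'$ and
$$
Y=\frac1k\sum_{i=1}^kh(s_i)+\eta Z. \tag{1}
$$
This is an averaging network with $M=1$, $a_k=1/k$ and all other $a_j=0$, so $\delta=1/(\eta k)$. Now $R_\lambda^2$ is the ordinary ridge $R^2$ of a single probe, independent of position and context.

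**Theorem 3 (Exact loss–probe law).** *In model (1), suppose $\eta\ge\sqrt{8\log k}/k$, and set $\lambda=\eta^2k$. For every encoder $h$,*
$$
\Big|\sup_{\rm decoders}\mathcal G-\Psi_\gamma(R_\lambda^2)\Big|\le C\Big(\frac1{\eta k}+\frac1{\sqrt k}\Big).
$$

The proof is in Appendix B.3. It follows that the curve in Theorem 1 cannot be improved. It also follows that minimizing the LM loss over any class of encoders, with an unrestricted decoder, is asymptotically the same as maximizing the score of a *supervised* linear truth probe.

For one softmax head, the separation holds in the value vectors themselves, without a feature map.

**Corollary 2 (One softmax head).** *Replace (1) by*
$$
Y=\frac{\sum_ie^{z(x',s_i)}h(s_i)}{\sum_ie^{z(x',s_i)}}+\eta Z,
$$
*where the scores satisfy $|z|\le\Lambda$ for a fixed $\Lambda$, and $\eta\ge6e^{2\Lambda}\sqrt{\log k}/k$. If $\mathcal G\to1$ as $k\to\infty$, then there are $w,b$, depending on $k$, such that*
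$$
P_\rho\big(\mathbf 1\{\langle w,h(s)\rangle>b\}\ne T(s)\big)\to0 .
$$

The proof is in Appendix B.4.

## 5 Sharpness and Examples

**The noise threshold.** With less noise, truth can be carried in the low-order digits of the average.

**Theorem 4 (Sharpness).** *There are distributions $P_0,P_1$ and encoders $h$ such that, in model (1) with any $\eta\le\sqrt{\log k}/(30k)$, the best decoder has $\mathcal G\to1$, while $R_0^2\le k^{-1/5}$.*

The proof is in Appendix B.5. Linearity is therefore forced when $\delta^2\log k\le1/8$, and can fail completely when $\delta^2\log k\ge900$.

**Deep networks can reach the optimum.** If every position reads the memory, Theorem 1 needs noise above the signal scale $k^{-1/2}$. Low loss is still attainable, because a second layer can average the noisy reads of the first.

**Proposition 1.** *Consider the class of averaging networks with $a_j=1/j$, $\eta=k^{-2/5}$ and $M\le k^{1/20}$. It contains two-layer networks with uniform attention and $\mathcal G\to1$. Consequently, every sequence of networks whose loss is within $o(1/k)$ of the infimum over the class has $R_0^2\to1$.*

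The proof is in Appendix B.6.

**Perfect correlation does not force linearity.** Let $\theta\sim\mathrm{Bernoulli}(\rho)$, so that each document is entirely true or entirely false. Give each prompt a sign $\chi(x)$ with mean zero. In (1), take $h(s)=T(s)\chi(x)$ and $\eta=(\log k)/k$.

The noise condition holds for large $k$. Also $\operatorname{Cov}(T,h)=0$, so $R_0^2=0$. But $S_k$ is either zero or a sum of $k$ independent signs. The test $|kY|>k^{1/4}$ therefore recovers $\theta$ with probability tending to one, and $\mathcal G\to1$. The entropy incentive of Ravfogel et al. can thus be collected with no linear signal in the writes.

**The one-layer norm mechanism fails under weak correlation.** Take uniformly distributed subjects, a bijective fact map, and false attributes uniform among the wrong ones. Consider the additive encoder $h(x,y)=W(e_x+e_y)$ of Ravfogel et al., scaled to the unit ball. Each of $x$ and $y$ is independent of $T$, so $R_0^2=0$. Under the noise condition of Theorem 3, its gain is $o(1)$ for every $W$ and every decoder, including layer normalization. Each statement has to be checked before it is pooled.

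## 6 Discussion and Limitations

The results say what a network with low loss must represent. They do not say that gradient descent finds such a network. They also apply to any binary property that clusters in documents in the same way, so they do not distinguish truth from other such properties. The direction is shared among the domains that are mixed within documents.

The noise models the requirement that predictions be robust to small errors in attention. Theorem 4 shows that some such requirement is unavoidable. The condition on $\delta$ excludes sharp heads that copy an individual earlier statement, which pretrained LMs do have. Our constants are also too large to give numerical bounds at the document lengths of MAVEN-FACT, and we report no experiments.

In deep networks the probe may combine several layers and depend on the preceding context. For uniform attention it is linear in the residual streams. For deep softmax attention it is linear in $\phi(\text{key})\otimes(\text{value},1)$, which is a weaker conclusion. For softmax, we prove separation of the values themselves only for a single global head.

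## 7 Conclusion

Under weak truth co-occurrence, a predictor must add up evidence from many statements, and a noisy average retains only the linear part of that evidence. Near-optimal loss therefore forces a linear truth encoding shared across domains, whichever circuit computes the truth values.

## References

- N. Aronszajn. Theory of reproducing kernels. *Trans. AMS*, 1950.
- A. Azaria and T. Mitchell. The internal state of an LLM knows when it's lying. *Findings of EMNLP*, 2023.
- L. Bürger, F. Hamprecht and B. Nadler. Truth is universal: Robust detection of lies in LLMs. *NeurIPS*, 2024.
- C. Burns, H. Ye, D. Klein and J. Steinhardt. Discovering latent knowledge in language models without supervision. arXiv:2212.03827, 2022.
- T. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bound. arXiv:1703.07707, 2017.
- A. Dembo, A. Kagan and L. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.
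- B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 2020.
- Y. Jiang, G. Rajendran, P. Ravikumar, B. Aragam and V. Veitch. On the origins of linear representations in large language models. *ICML*, 2024.
- O. Johnson and A. Barron. Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields*, 2004.
- N. Joshi, J. Rando, A. Saparov, N. Kim and H. He. Personas as a way to model truthfulness in language models. *EMNLP*, 2024.
- M. Letey, A. Rysmakhanov, Y. M. Lu, C. Pehlevan and J. Zavatone-Veth. What can linear attention learn from nonlinear teachers in-context? arXiv:2610.10761, 2026.
- S. Marks and M. Tegmark. The geometry of truth. *COLM*, 2024.
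- D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.
- A. Poulis, M. Crovella and E. Terzi. Testing the limits of truth directions in LLMs. arXiv:2604.03754, 2026.
- S. Ravfogel, G. Yehudai, T. Linzen, J. Bruna and A. Bietti. Emergence of linear truth encodings in language models. *NeurIPS*, 2025. arXiv:2510.15804.
- N. Saunshi, S. Malladi and S. Arora. A mathematical exploration of why language models help solve downstream tasks. *ICLR*, 2021.
- A. Saurez, Y. Lee and D. Har. Why linear interpretability works: Invariant subspaces as a result of architectural constraints. arXiv:2602.09783, 2026.
- W. Yang, A. Saxe and P. Latham. How are linear representations learned? Exact solutions to the dynamics of abstraction. arXiv:2607.08843, 2026.
- Z. J. Ying, S. Ravfogel, N. Kriegeskorte and P. Hase. The truthfulness spectrum hypothesis. arXiv:2602.20273, 2026.
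- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. *NeurIPS*, 2017.

# Appendix

## A The loss incentive

Let $v=\mathbb E[\theta(1-\theta)]=\rho(1-\rho)\nu/(\nu+1)$, and define
$$
\theta^*=\mathbb E[\theta\mid s_{1:k}]=\frac{\nu\rho+K}{\nu+k},\qquad \hat\theta=\mathbb E[\theta\mid O].
$$
Given $s_{1:k}$, the observation $O$ is independent of $\theta$, so $\hat\theta=\mathbb E[\theta^*\mid O]$. The moments of the Beta distribution give
$$
\operatorname{Var}\theta=\frac v\nu,\qquad \operatorname{Var}\theta^*=\frac v\nu\cdot\frac k{\nu+k},\qquad \mathbb E(\theta-\rho)^4=O(\nu^{-2}).
$$
Write $\mathbb E_\theta$ for expectation given $\theta$, and put
$$
\Phi=\frac{\operatorname{Var}\hat\theta}{\operatorname{Var}\theta^*},\qquad G_\theta=\mathbb E_\theta[K-k\theta\mid O],\qquad J=\frac{\mathbb EG_\theta^2}{kv}\in[0,1].
$$

**Lemma 1.** *Let $O$ consist of $x'$ and any function of $s_{1:k}$, $x'$ and independent noise.*

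1. *(i) The best decoder has $|\mathcal G-\Phi|\le Ck^{-1/2}$.*
2. *(ii) $\Phi\le\Psi_\gamma(J)$.*
3. *(iii) The best decoder has $\mathcal G\to1$ if and only if some estimator $\hat K(O)$ satisfies $(\hat K-K)/\sqrt k\to0$ in probability.*

*Proof.* (i) The prompt $x'$ is independent of $(\theta,s_{1:k},T_{k+1})$. Given $(x',T_{k+1})$, the attribute $y'$ is independent of the context and the noise. Since $T_{k+1}$ is a function of $(x',y')$,
$$
H(y'\mid O)=H(T_{k+1}\mid O)+H(y'\mid x',T_{k+1}).
$$
Also $\Pr(T_{k+1}=1\mid O)=\hat\theta$. The best gain is therefore
$$
\frac{\mathbb E\,\mathrm{kl}(\hat\theta\,\|\,\rho)}{\mathbb E\,\mathrm{kl}(\theta^*\,\|\,\rho)},
$$
where $\mathrm{kl}$ is the binary relative entropy. Uniformly for $p\in[0,1]$,
$$
\mathrm{kl}(p\,\|\,\rho)=\frac{(p-\rho)^2}{2\rho(1-\rho)}+O(|p-\rho|^3).
$$
By Jensen's inequality, both expected cubic terms are $O(\mathbb E|\theta-\rho|^3)=O(k^{-3/2})$. Since $\operatorname{Var}\theta^*$ is of order $1/k$, the claim follows.

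(ii) Let $U=K-k\theta$ and $U_0=\nu(\theta-\rho)$. Then $U-U_0=(\nu+k)(\theta^*-\theta)$ has conditional mean zero given $O$. Also $\mathbb E_\theta U=0$. Hence
$$
\mathbb E[(\hat\theta-\theta)(G_\theta-U_0)]=\mathbb E[(\hat\theta-\theta)(U-U_0)]=\mathbb E[\theta U_0]=v.
$$
Since $\mathbb E_\theta G_\theta=0$, we have $\mathbb E(G_\theta-U_0)^2=kvJ+\nu v$. Cauchy–Schwarz gives $\mathbb E(\hat\theta-\theta)^2\ge v/(\nu+kJ)$, so
$$
\operatorname{Var}\hat\theta\le\frac v\nu\cdot\frac{kJ}{\nu+kJ}.
$$
Dividing by $\operatorname{Var}\theta^*$ proves the claim.

(iii) Put $W=(K-k\rho)/\sqrt k$. Its variance is bounded below, its fourth moment is bounded above, and $1-\Phi=\mathbb E\operatorname{Var}(W\mid O)/\operatorname{Var}W$. If $\Phi\to1$, take $\hat K=\mathbb E[K\mid O]$.

Conversely, suppose $\hat W(O)-W\to0$ in probability. Clipping $\hat W$ to $[-B,B]$ gives an estimator of $W$ with mean squared error at most $o(1)+C/B^2$. Letting $B\to\infty$ shows that $\Phi\to1$. Now apply (i). ∎

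## B Theoretical analysis

### B.1 Proof of Theorem 2

Throughout this subsection $\theta$ is fixed.

For $\tau\ge0$, let $\mathcal B_\tau$ be the reproducing kernel Hilbert space on $\mathcal H$ with kernel $e^{\tau\langle u,u'\rangle}$. The space $\mathcal B_0$ consists of the constants. For $\tau>0$, the elements of $\mathcal B_\tau$ and their norms are
$$
f(u)=\sum_{n\ge0}\frac{\langle\Theta_n,u^{\otimes n}\rangle}{n!},\qquad \|f\|_\tau^2=\sum_{n\ge0}\frac{\|\Theta_n\|^2}{n!\,\tau^n}<\infty,
$$
where the $\Theta_n$ are symmetric Hilbert–Schmidt tensors. In particular, $t\mapsto f(t\Delta)$ is entire for each $\Delta\in\mathcal H$, and
$$
\|\nabla f(0)\|\le\sqrt\tau\,\|f\|_\tau,\qquad \Big|\frac{d^n}{dt^n}f(t\Delta)\Big|_{t=0}\le\sqrt{n!}\,\big(\sqrt\tau\|\Delta\|\big)^n\|f\|_\tau. \tag{2}
$$
We use the standard membership criterion (Aronszajn, 1950). A function $f$ lies in $\mathcal B_\tau$ with $\|f\|_\tau\le B$ if and only if, for all finite families $c_l\in\mathbb R$ and $u_l\in\mathcal H$,
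$$
\Big(\sum_lc_lf(u_l)\Big)^2\le B^2\sum_{l,l'}c_lc_{l'}e^{\tau\langle u_l,u_{l'}\rangle}. \tag{3}
$$

For $0\le i\le k$ and any $S\in\mathcal H$, let $f_i(S)$ be the expectation of $G$ when the network is run from statement $i+1$ with memory $S$. Then $\mathbb E_iG=f_i(S_i)$. Define the random functions
$$
X_i(u)=f_i(S_i+u),\qquad X_{k+1}(u)\equiv G .
$$
Put $\tau_i=2\delta_i^2$ and $\tau_{k+1}=0$.

**Lemma 2 (Variance inequality for all derivatives).** *For every $i$, we have $X_i\in\mathcal B_{\tau_i}$ and $\mathbb E\|X_i\|_{\tau_i}^2\le\mathbb EG^2$. Moreover,*
$$
\sum_{i=1}^k\mathbb E\|X_i-\mathbb E_{i-1}X_i\|_{\tau_i}^2\le2\,\mathbb EG^2 .
$$

*Proof.* **Step 1: shifting the memory.** Replace $S_{i-1}$ by $S_{i-1}+u$. This multiplies the joint density of statement $i$ and its reads by
$$
\ell(u)=\prod_{m=1}^M\exp\Big(\frac{\langle Z_i^m,A_i^mu\rangle}{\eta}-\frac{\|A_i^mu\|^2}{2\eta^2}\Big).
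$$
The maps $A_i^m$ and the write $h_i$ remain the same functions of the statement and its reads. Hence, for $1\le i\le k+1$,
$$
\mathbb E_{i-1}\ell(u)=1,\qquad X_{i-1}(u)=\mathbb E_{i-1}[\ell(u)X_i(u)]. \tag{4}
$$

**Step 2: a kernel bound.** Write $\preceq$ for the positive semidefinite order on kernels in $(u,u')$. Let $\ell_m$ be the product of the first $m$ factors of $\ell$. Integrating out $Z_i^m$ gives
$$
\mathbb E_{i-1}[\ell_m(u)\ell_m(u')]=\mathbb E_{i-1}\Big[\ell_{m-1}(u)\ell_{m-1}(u')\,e^{\langle A_i^mu,A_i^mu'\rangle/\eta^2}\Big].
$$
We have $0\preceq\langle A_i^mu,A_i^mu'\rangle\preceq a_{i-1}^2\langle u,u'\rangle$. By the Schur product theorem, this order is preserved by exponentiation and by multiplication with a positive semidefinite kernel. Induction on $m$ yields
$$
\mathbb E_{i-1}[\ell(u)\ell(u')]\preceq e^{\alpha\langle u,u'\rangle},\qquad \alpha=Ma_{i-1}^2/\eta^2 .
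$$
The power series of $e^{2t}-(2e^t-1)=(e^t-1)^2$ has nonnegative coefficients. Therefore
$$
2\,\mathbb E_{i-1}[\ell(u)\ell(u')]-1\preceq e^{2\alpha\langle u,u'\rangle}. \tag{5}
$$
Note that $\tau_i+2\alpha=\tau_{i-1}$.

**Step 3: backward induction.** Suppose $X_i$ is a bounded random element of $\mathcal B_{\tau_i}$, as it is for $i=k+1$. Given a finite family $(c_l,u_l)$, define
$$
\zeta=\sum_lc_l\,\ell(u_l)\,e^{\tau_i\langle u_l,\cdot\rangle}\in\mathcal B_{\tau_i}.
$$
Let a bar denote $\mathbb E_{i-1}$, and take norms and inner products in $\mathcal B_{\tau_i}$. By (4) and the reproducing property,
$$
\sum_lc_lX_{i-1}(u_l)=\langle\bar\zeta,\bar X_i\rangle+\mathbb E_{i-1}\langle\zeta-\bar\zeta,X_i-\bar X_i\rangle .
$$
By Cauchy–Schwarz, the square of this expression is at most
$$
\Big(\|\bar\zeta\|^2+2\,\mathbb E_{i-1}\|\zeta-\bar\zeta\|^2\Big)\Big(\|\bar X_i\|^2+\tfrac12\mathbb E_{i-1}\|X_i-\bar X_i\|^2\Big).
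$$
The first factor equals
$$
\sum_{l,l'}c_lc_{l'}e^{\tau_i\langle u_l,u_{l'}\rangle}\big(2\,\mathbb E_{i-1}[\ell(u_l)\ell(u_{l'})]-1\big).
$$
By (5), this is at most $\sum_{l,l'}c_lc_{l'}e^{\tau_{i-1}\langle u_l,u_{l'}\rangle}$. Criterion (3) now gives $X_{i-1}\in\mathcal B_{\tau_{i-1}}$ and
$$
\|X_{i-1}\|_{\tau_{i-1}}^2\le\mathbb E_{i-1}\|X_i\|_{\tau_i}^2-\tfrac12\mathbb E_{i-1}\|X_i-\bar X_i\|_{\tau_i}^2 .
$$
In particular $X_{i-1}$ is bounded. It is measurable because its evaluations are measurable and the space is separable. Take expectations and telescope, starting from $\|X_{k+1}\|_0^2=G^2$. ∎

**Lemma 3 (From differences to a derivative).** *Let $0<\beta\le1/2$, let $p$ be entire, and put $q(t)=p(t+1)-p(t)$. Suppose that for all $n\ge0$,*
$$
|p^{(n)}(0)|\le c_p\sqrt{n!}\,\beta^n,\qquad |q^{(n)}(0)|\le c_q\sqrt{n!}\,\beta^n .
$$
*Then*
$$
|p(1)-p(0)-p'(0)|\le\beta c_q+63\,e^{-1/\beta^2}c_p .
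$$

*Proof.* Let $N=\lfloor\beta^{-2}\rfloor\ge4$, and let $B_n$ be the Bernoulli polynomials. The Euler–Maclaurin formula for $p'$ on $[0,1]$ reads
$$
p'(0)=q(0)+\sum_{n=1}^N\frac{B_n(0)}{n!}q^{(n)}(0)+(-1)^{N+1}\int_0^1\frac{B_N(t)}{N!}p^{(N+1)}(t)\,dt .
$$
On $[0,1]$ we have $|B_n(t)|/n!\le4(2\pi)^{-n}$. This is immediate for $n=1$ and follows from the Fourier series of $B_n$ for $n\ge2$.

For $1\le n\le N$, the inequalities $n!\le n^{n-1}$ and $n\beta^2\le1$ give $\sqrt{n!}\,\beta^n\le\beta$. The sum is thus at most $4\beta c_q/(2\pi-1)\le\beta c_q$ in absolute value.

For the remainder, expand $p^{(N+1)}$ at zero and use $(N+1+r)!\le2^{N+1+r}(N+1)!\,r!$. For $t\in[0,1]$,
$$
|p^{(N+1)}(t)|\le c_p\sqrt{(N+1)!}\,(\sqrt2\beta)^{N+1}\sum_{r\ge0}\frac{(\sqrt2\beta)^r}{\sqrt{r!}}\le4(\sqrt2)^{N+1}c_p .
$$
The last step uses $(N+1)!\le N^{N+1}$ and $N\beta^2\le1$. So the remainder is at most
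$$
16\sqrt2\,\big(\sqrt2/2\pi\big)^Nc_p\le23\,e^{-N}c_p\le63\,e^{-1/\beta^2}c_p .\qquad∎
$$

*Proof of Theorem 2.* Put $\beta=\sqrt8\,\delta$, so that $\beta^2\le1/\log k\le1/4$. Fix $i\ge i_0$. Let $h_i'$ be an independent copy of $h_i$ given the first $i-1$ statements and their noise. Define
$$
X_i'(u)=f_i(S_{i-1}+h_i'+u),\qquad \Delta=h_i-h_i',\qquad p(t)=X_i'(t\Delta).
$$
Then $p(t+1)-p(t)=(X_i-X_i')(t\Delta)$ and $\sqrt{\tau_i}\,\|\Delta\|\le\beta$. By (2) and Lemma 3,
$$
\begin{aligned}
&\big|f_i(S_i)-f_i(S_{i-1}+h_i')-\langle\nabla f_i(S_{i-1}+h_i'),h_i-h_i'\rangle\big|\\
&\qquad\le\beta\|X_i-X_i'\|_{\tau_i}+63\,e^{-1/\beta^2}\|X_i'\|_{\tau_i}.
\end{aligned}
$$
Let $e_i$ be the average over $h_i'$ of the expression inside the absolute value. This gives the claimed decomposition, with
$$
w_i=\mathbb E_{i-1}\nabla f_i(S_i),\qquad b_i=-\mathbb E_{i-1}\langle\nabla f_i(S_i),h_i\rangle. \tag{6}
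$$
We have $\mathbb E\|X_i-X_i'\|_{\tau_i}^2=2\,\mathbb E\|X_i-\mathbb E_{i-1}X_i\|_{\tau_i}^2$. Jensen's inequality, Minkowski's inequality and Lemma 2 therefore give
$$
\Big(\sum_{i=i_0}^k\mathbb Ee_i^2\Big)^{1/2}\le\big(2\beta+63\sqrt k\,e^{-1/\beta^2}\big)(\mathbb EG^2)^{1/2}.
$$
Here $\sqrt k\,e^{-1/\beta^2}\le e^{-1/(2\beta^2)}\le2\beta^2\le\beta$, and $65\beta\le200\delta$. Finally, (2) and Lemma 2 give $\mathbb E\|w_i\|^2\le\tau_i\,\mathbb EG^2\le2\delta^2\,\mathbb EG^2$. ∎

### B.2 Proof of Theorem 1 and Corollary 1

Fix $\theta$ and apply Theorem 2 to $G=G_\theta$. Write $D_i=\mathbb E_iG-\mathbb E_{i-1}G$ and
$$
V_\theta=\mathbb E_\theta(K-k\theta-G)^2=k\theta(1-\theta)-\mathbb E_\theta G^2 .
$$
Both $V_\theta$ and $\mathbb E_\theta G^2$ are at most $k/4$. Orthogonality of martingale increments gives
$$
V_\theta=\sum_{i=1}^k\mathbb E_\theta(T_i-\theta-D_i)^2+\mathbb E_\theta(G-\mathbb E_kG)^2. \tag{7}
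$$
For $i\ge i_0$, use the probe $\theta+b_i+\langle w_i,h_i\rangle$. Its residual is $T_i-\theta-D_i+e_i$. For $i<i_0$, use the constant probe $\theta$. Theorem 2 and Minkowski's inequality yield
$$
\sum_{i=1}^k\mathbb E_\theta\,\mathrm{err}_{i,\theta}(S_{i-1})\le\big(\sqrt{V_\theta}+100\,\delta\sqrt k\big)^2+\frac{\lambda k^2\delta^2}{2}+\frac{i_0-1}4\le V_\theta+C_0k\varepsilon, \tag{8}
$$
where $C_0$ is an absolute constant.

We now change the test distribution from $P_\theta$ to $P_\rho$. Let
$$
\omega(\theta)=\min\Big\{\frac\theta\rho,\frac{1-\theta}{1-\rho}\Big\}\le1 .
$$
Then $P_\theta\ge\omega P_\rho$ and $1-\omega\le|\theta-\rho|/(\rho(1-\rho))$. Also $\mathrm{err}_{i,\rho}\le\rho(1-\rho)$. Hence, for every $S$,
$$
\mathrm{err}_{i,\theta}(S)\ge\omega(\theta)\,\mathrm{err}_{i,\rho}(S)\ge\mathrm{err}_{i,\rho}(S)-|\theta-\rho|. \tag{9}
$$
Average (8) over $\theta$. Since $\mathbb EV_\theta=kv(1-J)\le k\rho(1-\rho)(1-J)$ and $\mathbb E|\theta-\rho|\le Ck^{-1/2}$, we obtain
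$$
J\le R_\lambda^2+C\varepsilon .
$$
The function $\Psi_\gamma$ is increasing and $(1+\gamma)$-Lipschitz on $[0,\infty)$. Lemma 1(i) and (ii) therefore give the first claim of Theorem 1. The second follows from $1-\Psi_\gamma(r)\ge(1-r)/(1+\gamma)$ for $r\in[0,1]$.

For Corollary 1, note that (8) and (9) do not depend on $\nu$. By the entropy identity in the proof of Lemma 1 and Pinsker's inequality,
$$
\mathcal L-\mathcal L_*\ge\mathbb E\,\mathrm{kl}(\theta^*\,\|\,\hat\theta)\ge\frac{2\,\mathbb E\operatorname{Var}(K\mid O)}{(\nu+k)^2}\ge\frac{2\,\mathbb EV_\theta}{(\nu+k)^2}.
$$
Thus $\mathbb EV_\theta=o(k)$. Put $\bar e(\theta)=k^{-1}\sum_i\mathbb E_\theta\,\mathrm{err}_{i,\rho}(S_{i-1})\in[0,1]$. By (8) and (9), $\mathbb E[\omega\bar e]\to0$. For every $t>0$,
$$
\mathbb E\bar e\le\Pr(\omega<t)+\mathbb E[\omega\bar e]/t .
$$
The law of $\theta$ is fixed and $\omega>0$ almost surely. Hence $\mathbb E\bar e\to0$, which means $R_\lambda^2\to1$. ∎

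### B.3 Proof of Theorem 3

**Upper bound.** Take $i_0=1$, $\delta=1/(\eta k)$ and $G=G_\theta$. The writes do not depend on the memory, so $f_i(S)=\mathbb E_\theta f_k(S+h_{i+1}+\dots+h_k)$. By (6), $w_i=\mathbb E_{i-1}\nabla f_k(S_k)$. Differentiating the Gaussian density gives $\nabla f_k(S_k)=\mathbb E_k[GZ]/(\eta k)$.

Recall that $\lambda=\eta^2k$. Jensen's inequality and Bessel's inequality give
$$
\sum_{i=1}^k\lambda\,\mathbb E_\theta\|w_i\|^2\le\mathbb E_\theta\big\|\mathbb E_k[GZ]\big\|^2\le\mathbb E_\theta(G-\mathbb E_kG)^2 .
$$
The last term of (7) thus pays for the whole ridge penalty. The right side of (8) improves to $V_\theta+C_0k\delta$. The rest of Appendix B.2 then gives
$$
\mathcal G\le\Psi_\gamma(R_\lambda^2)+C(\delta+k^{-1/2}).
$$

**Lower bound.** Let $\mu=\mathbb E_{P_1}h-\mathbb E_{P_0}h$ and $\Sigma=\operatorname{Cov}_{P_\rho}(h)$. The ridge regression formula gives
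$$
R_\lambda^2=\rho(1-\rho)\,\mu^\top(\Sigma+\lambda I)^{-1}\mu .
$$
Put $t=\operatorname{Var}\theta=\rho(1-\rho)/(\nu+1)$. Then
$$
\operatorname{Cov}(\theta,Y)=t\mu,\qquad \operatorname{Cov}(Y)=\frac{\Sigma+\lambda I+(k-1)t\,\mu\mu^\top}{k}.
$$
The conditional mean $\hat\theta$ explains at least as much variance as the best linear estimator of $\theta$ from $Y$. By the Sherman–Morrison formula,
$$
\operatorname{Var}\hat\theta\ge t^2\mu^\top\operatorname{Cov}(Y)^{-1}\mu=\frac{t\,kR_\lambda^2}{\nu+1+(k-1)R_\lambda^2}.
$$
Dividing by $\operatorname{Var}\theta^*=tk/(\nu+k)$ gives $\Phi\ge\Psi_\gamma(R_\lambda^2)-C/k$. Lemma 1(i) finishes the proof. ∎

### B.4 Proof of Corollary 2

Constants in this proof may also depend on $\Lambda$. For a given $x'$, write $\alpha(s)=e^{z(x',s)}$ and
$$
\bar\alpha=\mathbb E_{P_\rho}\alpha,\qquad \bar h=\frac{\mathbb E_{P_\rho}[\alpha h]}{\bar\alpha},\qquad r(s)=\frac{\alpha(s)}{\bar\alpha}\big(h(s)-\bar h\big).
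$$
Then $\mathbb E_{P_\rho}r=0$ and $\|r\|\le2e^{2\Lambda}$. Let $\hat r$ and $\hat\alpha$ be the averages of $r$ and $\alpha$ over the context. The head returns
$$
Y=\bar h+(\bar\alpha/\hat\alpha)\,\hat r+\eta Z .
$$
Compare it with $Y'=\bar h+\hat r+\eta Z$. The statements are independent given $\theta$, and $\operatorname{Var}\theta=O(1/k)$. So $\mathbb E\|\hat r\|^2$ and $\mathbb E(\hat\alpha-\bar\alpha)^2$ are both $O(1/k)$. Since $\hat\alpha\ge e^{-\Lambda}$, Cauchy–Schwarz gives $\mathbb E\|Y-Y'\|=O(1/k)$.

Two Gaussians with covariance $\eta^2I$ have total variation distance at most the distance between their means divided by $\eta$. The laws of $(s_{1:k},x',Y)$ and $(s_{1:k},x',Y')$ are therefore at distance $O(1/(\eta k))=o(1)$.

By Lemma 1(iii), $K$ can be estimated from $(x',Y)$ with error $o(\sqrt k)$ in probability. The same then holds from $(x',Y')$. Since $x'$ is independent of the context, we may fix, for each $k$, a value of $x'$ at which $\mathbb E\min\{1,|\hat K-K|/\sqrt k\}\to0$.

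For this value, $(Y'-\bar h)/(2e^{2\Lambda})$ is an instance of (1), with encoder $r/(2e^{2\Lambda})$ and noise at least $3\sqrt{\log k}/k$. Lemma 1(iii) and Theorem 3 provide $w$ such that
$$
\mathbb E_{P_\rho}\big(T-\rho-\langle w,r\rangle\big)^2\to0 .
$$
The intercept can be taken to be $\rho$ because $r$ is centered. Now $\langle w,r(s)\rangle$ has the sign of $\langle w,h(s)-\bar h\rangle$. Whenever this sign misclassifies $s$, the squared residual is at least $\min\{\rho,1-\rho\}^2$. Take $b=\langle w,\bar h\rangle$ and apply Markov's inequality. ∎

### B.5 Proof of Theorem 4

Let $d=\lfloor\sqrt k\rfloor$ and $\xi=k^{-3/5}$. Prompts are uniformly distributed pairs $(j,\chi)\in\{1,\dots,d\}\times\{\pm1\}$, each with one true and one false attribute. Let $\mathbf e_j$ be the standard basis vectors and $\mathbf 1$ the all-ones vector, and define
$$
h(s)=\tfrac12\big(\chi\,\mathbf e_j+\xi\,T(s)\,\mathbf 1\big).
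$$
Then $\|h\|\le(1+\xi\sqrt d)/2\le1$.

**Linear probes fail.** The prompt is independent of $T$. So for every $w$,
$$
\operatorname{Var}\langle w,h\rangle\ge\frac{\|w\|^2}{4d},\qquad |\operatorname{Cov}(T,\langle w,h\rangle)|\le\tfrac12\rho(1-\rho)\,\xi\sqrt d\,\|w\|.
$$
Since $R_0^2$ is the largest squared correlation, $R_0^2\le\xi^2d^2\le k^{-1/5}$.

**A nonlinear decoder succeeds.** Put $\sigma=\eta k$. Each coordinate of $Y$ satisfies $2kY_j\equiv\xi K+2\sigma Z_j\pmod 1$. Define
$$
W=\frac{e^{8\pi^2\sigma^2}}d\sum_{j=1}^d\exp\big(2\pi\mathrm i\,(2kY_j-\xi k\rho)\big).
$$
Given the statements, $W$ has mean $\exp(2\pi\mathrm i\,\xi(K-k\rho))$. Its standard deviation is at most $e^{8\pi^2\sigma^2}/\sqrt d=O(k^{-3/20})$, because $8\pi^2/900<1/10$.

Moreover $\xi(K-k\rho)=O_P(k^{-1/10})$, so with probability tending to one the phase does not wrap around. The estimator $\hat K=k\rho+\arg(W)/(2\pi\xi)$ therefore has error $O_P(k^{9/20})=o_P(\sqrt k)$. Lemma 1(iii) gives $\mathcal G\to1$. ∎

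### B.6 Proof of Proposition 1

Use $\mathcal H=\mathbb R^2$ and $M=2$. The $m$-th read is the running average of the $m$-th coordinate, plus noise. Let $K_j=T_1+\dots+T_j$ and $n=\lceil k^{9/10}\rceil$.

The first coordinate of $h_i$ is $(T_i-\rho)/2$. Thus, for $i\ge2$,
$$
Y_i^1=\frac12\Big(\frac{K_{i-1}}{i-1}-\rho\Big)+\eta Z_i^1 .
$$
The second coordinate is zero for $i\le k-n$. For $k-n<i\le k$, it is $k^{1/4}Y_i^1$ clipped to $[-\frac12,\frac12]$.

Hoeffding's inequality, the Gaussian tail bound and $\theta-\rho=O_P(k^{-1/2})$ give
$$
\max_{k-n<i\le k}|Y_i^1|=O_P\big(k^{-2/5}\sqrt{\log k}\big).
$$
So with probability tending to one, no clipping occurs. On that event,
$$
\rho+\frac{2k^{3/4}}nY_{k+1}^2=\frac1n\sum_{i=k-n+1}^k\frac{K_{i-1}}{i-1}+\frac{2\eta}n\sum_{i=k-n+1}^kZ_i^1+\frac{2\eta k^{3/4}}nZ_{k+1}^2 .
$$
For $k-n\le j\le k$,
$$
\mathbb E\Big(\frac{K_j}j-\frac Kk\Big)^2=v\Big(\frac1j-\frac1k\Big)=O(k^{-11/10}).
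$$
The first term on the right is therefore $K/k+O_P(k^{-11/20})$. The other two are $O_P(k^{-17/20})$ and $O_P(k^{-11/20})$. Hence $K$ is estimated to within $o_P(\sqrt k)$, and Lemma 1(iii) gives $\mathcal G\to1$.

Since $\mathcal L_0-\mathcal L_*$ is of order $1/k$, every sequence of networks within $o(1/k)$ of the infimum also has $\mathcal G\to1$. For any network in the class, taking $i_0=n$ gives
$$
\delta^2\le\frac{2M}{\eta^2n}\le2k^{-1/20}.
$$
Theorem 1 with $\lambda=0$ applies for large $k$, with $\varepsilon\to0$. It gives $R_0^2\to1$. ∎
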